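\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\wm}{w_{\min}}
\newcommand{\Nb}{\mathcal N}

\title{Learning Mixtures of Polynomially Many Graphs\\ from Epidemic Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $K$ weighted graphs on the same $N$ nodes from epidemic cascades, when the graph behind each cascade is hidden. Hoffmann, Basu, Goel and Caramanis treated $K=2$. We show that, for randomly perturbed weights, large connected graphs of \emph{minimum degree three} can be recovered in time polynomial in both $N$ and $K$. The edge sets are arbitrary and unknown, and $K$ may be any polynomial in $N$. The result fails for degree two, and it fails without the perturbation.

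For graphs of bounded degree, infection times alone suffice, and we give a branching condition that is \emph{necessary and sufficient} for learning $N^{\Omega(1)}$ graphs in polynomial time. For each fixed $K$, we also learn mixtures of $K$ perturbed weightings of any strongly connected \emph{directed} graph with at least $5K^3$ nodes.
\end{abstract}

\section{Introduction}

Diseases, rumors and malware travel along networks that are often harder to observe than the outbreaks themselves. Much is known about inferring one network from many outbreaks. Netrapalli and Sanghavi \cite{NS} gave guarantees in discrete time, Abrahao et al.\ \cite{ACKP} and Daneshmand et al.\ \cite{DGSS} in continuous time, and Hoffmann and Caramanis \cite{HC} for noisy observations.

A population, however, carries many kinds of epidemics, each with its own network, and the kind is rarely recorded. Such mixtures are fitted in practice by likelihood methods \cite{WHYL,SHSL}. Yuan, Huang and Adeel \cite{YHA} analyze a related continuous-time model with two networks, in which each node has its own hidden label. The closest work to ours is that of Hoffmann, Basu, Goel and Caramanis \cite{HBGC}. They recover a balanced mixture of \emph{two} undirected graphs with separated weights, by solving small stars and lines in closed form and joining the solutions. They observe who infected whom. They also treat directed graphs of out-degree at least three, and ask which other directed mixtures can be learned.

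A social network has far more than two topics. It can easily have more topics than a typical user has active contacts, and more than a typical cascade has nodes. We ask whether the individual graphs can still be recovered efficiently.

The theory of mixture models suggests that large degrees are needed. The first step of a cascade is a mixture of product distributions, with one bit for each neighbor of the source. For separated weights, identifying such a mixture takes $2K-1$ bits and a number of samples exponential in $K$ \cite{GJMRS}. For generic weights, $O(\log K)$ bits suffice \cite{AMR}, and smoothed analysis makes tensor decomposition efficient \cite{BCMV}. All of these results need a number of bits that grows with $K$. Gordon et al.\ \cite{GMRS} create independent bits in mixtures of Bayesian networks by conditioning, and then align the local solutions. They need a known sparse graph that contains all the components, whereas the union of our graphs may be complete.

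We keep the plan of \cite{HBGC,GMRS}, which is to solve local problems and align them along shared parameters. Our local solver is a linear programming version of the matrix pencil method \cite{LRA}, analyzed by leaving out one component at a time as in \cite{BCMV}. Two ingredients are new. The first is a construction, in every large connected graph of minimum degree three, of cascades that involve $O(\log K)$ edges and contain $\Omega(\log K)$ bits that are independent under \emph{every} graph. The second is a proof that the solver gives no false answer, even though the other graphs may be degenerate on these cascades.

\subsection{Contributions}

\noindent\textbf{Recovery:} We learn smoothed mixtures of $K$ connected graphs of minimum degree three in time polynomial in $N$ and $K$. The priors are unknown and the maximum degree is unrestricted. We know of no earlier guarantee for this model that is polynomial in $K$.

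\noindent\textbf{Infection Times:} For bounded degrees we need only the times of infection, and a weak branching condition replaces the minimum degree.

\noindent\textbf{Lower Bounds:} The branching condition is necessary. Separated weights that are not perturbed can require exponentially many cascades in $K$, on every graph of bounded degree.

\noindent\textbf{Directed Graphs:} For fixed $K$ and a common edge set, we characterize the directed graphs on which smoothed balanced mixtures can be learned, under a size condition on the sets reachable near each edge.

\section{Preliminaries}

\subsection{Mixture Model}
There are $K\ge2$ simple graphs $G_k=(V,E_k)$ with $|V|=N$, undirected unless we say otherwise. Graph $k$ has weights $p_k(e)$, with $p_k(e)=0$ for $e\notin E_k$, and a prior $w_k\ge\wm$, with $\sum_kw_k=1$. The edge sets and priors are fixed arbitrarily.

The weights are \emph{$\phi$-smoothed} if the $p_k(e)$, $e\in E_k$, are independent random variables on $[0,1]$ with densities at most $\phi$. This is a standard model of smoothed analysis \cite{ST,BV}. For example, an adversary may choose an interval of length $1/\phi$ for each weight, from which the weight is drawn uniformly. The weights are drawn once, before all cascades.

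\subsection{Dynamics of the Spreading Process}
We use the independent cascade model \cite{KKT}, as in \cite{HBGC}. A hidden label $k$ is drawn from the priors, and a uniformly random source $s$ is infected at time $0$. Each pair $e$ is independently \emph{open} with probability $p_k(e)$, and \emph{closed} otherwise.

In step $t\ge0$, a pair $(u,v)$ is \emph{tested} if $u$ was infected at time $t$ and its \emph{target} $v$ has not been infected by time $t$. An open tested pair is an \emph{infection}, and its target is infected at time $t+1$. Infection times are thus distances from $s$ along open edges. We write $P_k(\cdot\mid s)$ for probabilities given the weights, label and source.

\subsection{Observation Model}
The \emph{full record} of a cascade lists its source and all its infections. It determines which pairs were tested and their states. This is the observation in \cite{HBGC}. The weaker \emph{time record} gives only the infection time of each node.

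\subsection{Learning Objective}
An algorithm \emph{learns} the mixture if, with probability at least $1-\delta$ over weights and cascades, it returns every $E_k$ exactly and every $p_k(e)$ and $w_k$ within $\epsilon$, up to one permutation of the labels. It is given $K,\wm,\phi$ and $\epsilon,\delta<1/2$. Logarithms are in base two, and
\[
n:=\frac{N}{\delta\,\wm}.
\]
Note that $K\le1/\wm\le n$, and that $n=NK/\delta$ for equal priors.

\subsection{When is this problem solvable?}
A source of degree three has eight possible first steps and $3K$ unknown weights. More generally, the $K$ weights of an edge cannot be found from fewer than $K$ records that test it. We must therefore use cascades with about $\log K$ edges. These may be rare, but their probabilities are only polynomially small.

The difficulty is that changing the state of one edge changes the rest of the cascade, and does so differently in each graph. Two kinds of test avoid this problem: a redundant infection of a node that has another infector, and a test in the last step that we examine. We will show that minimum degree three always supplies enough tests of these two kinds.

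\section{Main Results}

\subsection{Mixtures of Undirected Graphs}
Let $\ell=8\lceil\log K\rceil$ and $N_0(K)=3(54\ell)^{\lceil\log(54\ell)\rceil}$. Since $N_0(K)=K^{o(1)}$, the requirement $N>N_0(K)$ holds for large $N$ whenever $K$ is polynomial in $N$.

\begin{theorem}\label{thm:main}
For every $\phi$ there is a constant $C$ with the following property. Suppose that each $G_k$ is connected with minimum degree at least three, that $N>N_0(K)$, and that the weights are $\phi$-smoothed. Then the mixture can be learned from $n^C/\epsilon^2$ full records in time $(n/\epsilon)^C$.

The same bounds hold, for any $N$, for weakly connected directed graphs of minimum out-degree at least $\ell+2$.
\end{theorem}

\subsection{Extensions}
\paragraph{Extension to Infection Times}
\begin{condition}[$L$-branching]\label{cond:branch}
Every node lies in a connected set of at most $L\log N$ nodes, of which at least $(\log N)/L$ have degree at least three in the graph.
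\end{condition}

\begin{theorem}\label{thm:times}
For all $d,L,\phi$ there are $c,C>0$ with the following property. Suppose that $K\le N^c$, that each $G_k$ is connected and $L$-branching with maximum degree at most $d$, and that the weights are $\phi$-smoothed. Then the mixture can be learned from $n^C/\epsilon^2$ time records in time $(n/\epsilon)^C$.
\end{theorem}

The degree bound applies to each graph separately. Their union may have degree $dK$.

\paragraph{Extension to Directed Graphs}
Call a node of a directed graph $G$ \emph{large} if it reaches at least $5K^3$ nodes, itself included. Let $\Gamma(G)$ be the graph on the edges of $G$ that joins two edges if they have the same tail or form a directed path on three distinct nodes.

\begin{condition}\label{cond:large}
Every edge lies on a shortest path that starts at a large node.
\end{condition}

\begin{theorem}\label{thm:directed}
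Suppose that all components have the same unknown directed graph $G$, that $G$ satisfies Condition \ref{cond:large}, and that the weights are $\phi$-smoothed.
\begin{enumerate}
\item If $\Gamma(G)$ is connected, the mixture can be learned from full records with time and sample complexity $(n/\epsilon)^{C(K,\phi)}$. This covers every strongly connected $G$ with $N\ge5K^3$.
\item If $\Gamma(G)$ is disconnected and the priors are equal, then almost surely a different mixture has the same distribution of full records.
\end{enumerate}
\end{theorem}

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
Let $G$ be a known connected undirected graph of maximum degree at most $d$, where $d\ge3$. Consider learning $K$ weightings of $G$ with equal priors from full records, with $\epsilon=1/(1000dK^2)$ and $\delta=1/4$.
\begin{enumerate}
\item For worst-case weights, $\frac12 2^{\lfloor(K-1)/d\rfloor}$ cascades are needed. This holds even if all weights are at least $1/(36d)$ and the weights of each edge differ pairwise by at least $1/(36dK^2)$.
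\item For all $c,C>0$ there is an $L=L(c,C,d)$ such that the following holds for large $N$. If $G$ is not $L$-branching, $K=\lfloor N^c\rfloor$, and the weights are independent and uniform on $[0,1/(12d)]$, then $N^C$ cascades do not suffice.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:times} and \ref{thm:lower} give a dichotomy for families of connected graphs of bounded degree. Smoothed mixtures of $N^{\Omega(1)}$ members of the family can be learned in polynomial time, for each fixed $\phi$, if and only if its large members are $L$-branching for a common $L$. The criterion is the same for both observation models. Cycles violate it, so the minimum degree in Theorem \ref{thm:main} cannot be lowered. The lower bounds are proved in Appendix \ref{app:lower}.

\section{Mixtures of Undirected Graphs}

\subsection{Overview of Algorithm \ref{alg}}
We give one algorithm for Theorems \ref{thm:main} and \ref{thm:times}. It has two parameters, a constant integer $D\ge0$ and a size $m_0=O(\log n)$. Set
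\[
a=2\lceil\log K\rceil,\qquad b=(D+3)a.
\]
Fix a source. A \emph{certificate} of an event in $G_k$ is an assignment of states to some edges of $G_k$ that forces the event under label $k$. Its \emph{size} is the number of assigned edges.

\begin{definition}\label{def:probe}
A \emph{probe} consists of a source $s$, two pairs $e,f$, and observable events $F^0_{\alpha\beta}\supseteq F^1_{\alpha\beta}\supseteq F^2_{\alpha\beta}$ for $\alpha\in\{0,1\}^a$ and $\beta\in\{0,1\}^b$, where the $F^0_{\alpha\beta}$ are pairwise disjoint. The matrices $M^j_k(\alpha,\beta)=P_k(F^j_{\alpha\beta}\mid s)$ must be computable from $p_k$ in polynomial time. For every $k$ and all values of the weights, we require:
\begin{enumerate}
\item[(P1)] $M^1_k=p_k(e)M^0_k$ and $M^2_k=p_k(f)M^1_k$.
\item[(P2)] The columns split into at most $2^{Da}$ classes, determined by the probe and $E_k$, on each of which $M^0_k$ has rank at most one.
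\item[(P3)] Each $F^0_{\alpha\beta}$ that is possible in $G_k$ either has a certificate of size at most $m_0$ in $G_k$, or is exactly the event that some set of edges of $G_k$ has prescribed states.
\end{enumerate}
The probe is \emph{good for $k$} if $e,f\in E_k$, every $F^0_{\alpha\beta}$ has a certificate of size at most $m_0$ in $G_k$, and for all values of the weights
\[
\operatorname{rank}M^0_k\le1,\qquad \sum_{r\ne k}\operatorname{rank}M^0_r<2^a .
\]
\end{definition}

The matrices $M^j=\sum_kw_kM^j_k$ can be estimated by counting. If a vector $x$ annihilates every $M^0_r$ with $r\neq k$, then $x^\top M^1=p_k(e)\,x^\top M^0$ and $x^\top M^2=p_k(f)\,x^\top M^1$. We search for such vectors. Given estimates $\hat M^j$, we \emph{accept} $(\lambda,\mu)$ if the following linear program in $x$ is feasible:
\begin{equation}\label{eq:lp}
\begin{gathered}
\|x\|_1\le\Lambda,\qquad x^\top\hat M^0\ge1\ \text{ in every coordinate},\\
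\|x^\top(\hat M^1-\lambda\hat M^0)\|_\infty\le3\Lambda\xi,\qquad
\|x^\top(\hat M^2-\mu\hat M^1)\|_\infty\le3\Lambda\xi .
\end{gathered}
\end{equation}
The numerical parameters are set in Section \ref{sec:correct}.

Since the graphs are unknown, we read the probes off the data. An \emph{extraction rule} is a procedure that turns one observed cascade into a list of probes in time $n^{O(1)}$. A \emph{witness for $k$} is a probe that is good for $k$ and whose extraction has a certificate of size at most $m_0$ in $G_k$. The rule \emph{covers} $k$ if $|E_k|\ge2$ and the pairs $\{e,f\}$ of its witnesses form a connected graph on $E_k$.

\begin{algorithm}[h]
\caption{Learn the graphs, weights and priors}\label{alg}
\begin{algorithmic}[1]
\State Draw $n_1$ cascades and extract all their probes.
\State Draw $n_2$ fresh cascades and estimate $M^0,M^1,M^2$ for each probe.
\For{each probe and each $(\lambda,\mu)$ in a grid of mesh $\xi$ on $[\Delta,1]^2$}
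\State If $(\lambda,\mu)$ is accepted, create \emph{tokens} $(e,\lambda)$ and $(f,\mu)$, and link them.
\EndFor
\State Link all tokens $(e,\lambda),(e,\lambda')$ with $|\lambda-\lambda'|\le2\epsilon'$.
\State Return one graph for each connected class of tokens, using any one token per edge as its weight.
\State Compute the matrices $\tilde M^0_k$ of these graphs. Return the priors $\hat w$ that minimize the largest absolute entry of $\hat M^0-\sum_k\hat w_k\tilde M^0_k$ over all probes.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop}
If the weights are $\phi$-smoothed and the extraction rule covers every $k$, then Algorithm \ref{alg} learns the mixture from $n^{O(1)}/\epsilon^2$ cascades in time $(n/\epsilon)^{O(1)}$.
\end{proposition}

\subsection{Isolating One Graph}
\begin{lemma}\label{lem:anti}
Let $g$ be affine in each of $m$ variables, with $|g(z)|=1$ for some $z\in\{0,1\}^m$. Let $p$ have independent coordinates in $[0,1]$ with densities at most $\psi$. Then $|g(p)|\ge\gamma^2(16\psi)^{-m}$ with probability at least $1-\gamma$.
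\end{lemma}
\begin{proof}
First let $m=1$. If $|g|\le t\le1/2$ somewhere on $[0,1]$, then the slope of $g$ has absolute value at least $1/2$. Hence $\Pr(|g(p)|\le t)\le4\psi t$, and this bound is trivial for $t>1/2$. It follows that
\[
\mathbb E|g(p)|^{-1/2}\le\int_0^\infty\min(1,4\psi u^{-2})\,du=4\sqrt\psi.
\]
For general $m$, replace the coordinates of $z$ by those of $p$ one at a time. By scaling, each replacement multiplies $\mathbb E|g|^{-1/2}$ by at most $4\sqrt\psi$. Now apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:iso}
Let the weights be $\psi$-smoothed. Fix a source $s$ and disjoint events $F_1,\dots,F_q$, each with a certificate of size at most $m$ in $G_k$. Let $W$ be a proper subspace of $\mathbb R^q$ that depends only on the weights of the other graphs. With probability at least $1-\gamma$, there is a $y\perp W$ with $\|y\|_\infty=1$ and
\[
\sum_iy_iP_k(F_i\mid s)\ge\gamma^2(16\psi)^{-m}.
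\]
\end{lemma}
\begin{proof}
Condition on the other graphs' weights. Choose $y\perp W$ with $\|y\|_\infty=|y_j|=1$ for some $j$. Condition also on the weights of $G_k$ outside a certificate of $F_j$. The sum is affine in each remaining weight. When these weights take the values $0$ or $1$ prescribed by the certificate, $F_j$ is certain, so the sum equals $y_j$. Apply Lemma \ref{lem:anti}, and negate $y$ if necessary.
\end{proof}

The case $q=1$ is a lower bound on the probability of an event with a small certificate.

\subsection{Correctness and Finite Sample Complexity}\label{sec:correct}
\begin{proof}[Proof of Proposition \ref{prop}]
We exclude six events, each of probability at most $\delta/10$.

\emph{Step 1: the witnesses are found and isolate their graphs.}
For each $k$, fix witnesses that form a spanning tree on $E_k$. There are at most $KN^2$ in total. Put
\[
\gamma_0=\frac{\delta}{10KN^2(2^{a+b}+2)},\qquad
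\theta_0=\gamma_0^2(16\phi)^{-m_0},\qquad
\Lambda=\frac{2^{a+1}}{\wm\theta_0^2}.
\]
By Lemma \ref{lem:iso}, except with probability $\delta/10$, each fixed witness for $k$ has three properties.
\begin{itemize}
\item Given label $k$ and its source, it is extracted with probability at least $\theta_0$.
\item All entries of $M^0_k$ are at least $\theta_0$.
\item Some $y$ with $\|y\|_\infty=1$ satisfies $y^\top M^0_r=0$ for all $r\ne k$, and $y^\top M^0_k(\cdot,0)\ge\theta_0$.
\end{itemize}
For the third property, take $W$ to be the span of the columns of the other $M^0_r$. Since $M^0_k$ has rank one and entries in $[\theta_0,1]$, every coordinate of $y^\top M^0_k$ is at least $\theta_0^2$. So $x=2y/(\wm\theta_0^2)$ satisfies
\begin{equation}\label{eq:x}
\|x\|_1\le\Lambda,\qquad w_kx^\top M^0_k\ge2,\qquad x^\top M^0_r=0\quad(r\ne k).
\end{equation}
With $n_1=\lceil N(\wm\theta_0)^{-1}\ln(10KN^2/\delta)\rceil$, all the fixed witnesses are extracted, except with probability $\delta/10$. Let $\Pi=n^{O(1)}$ be $n_1$ times an upper bound on the number of probes extracted from one cascade.

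\emph{Step 2: all extracted probes are regular.}
The extracted probes depend on the weights. To deal with this, consider one of the $n_1$ cascades, and condition on its label, its source and all its edge states. Its probes are now fixed. The weights remain independent, and each density is either unchanged or multiplied by $p/\mathbb Ep$ or $(1-p)/\mathbb E(1-p)$. Both expectations are at least $1/(2\phi)$. The weights are therefore $\psi$-smoothed with $\psi=2\phi^2$. We bound failure probabilities under this conditioning, and then sum over the $n_1$ cascades.

Choose $m_1=O(\log n)$ with $m_1\ge m_0$ and
\[
2\Lambda\Pi K2^{a+b}\bigl(1-\tfrac1{2\psi}\bigr)^{m_1}\le\delta/10.
\]
Call $(\alpha,\beta)$ \emph{cheap for $r$} if $F^0_{\alpha\beta}$ has a certificate of size at most $m_1$ in $G_r$. By (P3), any other entry of $M^0_r$ has mean at most $(1-\frac1{2\psi})^{m_1}$. By Markov's inequality, except with probability $\delta/10$,
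\begin{equation}\label{eq:cheap}
M^0_r(\alpha,\beta)\ge1/(2\Lambda)\quad\Longrightarrow\quad(\alpha,\beta)\text{ is cheap for }r .
\end{equation}

For each $r$, each row $\alpha$, and each class given by (P2) for $r$, let $S$ be the set of columns $\beta$ in the class for which $(\alpha,\beta)$ is cheap for $r$. Call $S$ \emph{big} if $|S|\ge K2^a$. The other graphs have fewer than $K2^a$ rows in total, so Lemma \ref{lem:iso} applies to each big set. Put
\[
\gamma_1=\frac{\delta}{10\Pi K2^{(D+1)a}},\qquad \theta_1=\gamma_1^2(16\psi)^{-m_1}.
\]
Except with probability $\delta/10$, every big $S$ supports a vector $y$ with
\begin{equation}\label{eq:y}
\|y\|_\infty=1,\qquad M^0_r(\alpha,\cdot)\,y\ge\theta_1,\qquad M^0_{r'}y=0\quad(r'\ne r).
\end{equation}

\emph{Step 3: the remaining parameters.}
Set
\[
\Delta=\frac{\delta}{20\phi K^2N^2},\qquad
\epsilon'=\min\Bigl(\frac\Delta5,\frac{\epsilon}{2\Lambda N^2}\Bigr),\qquad
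\xi=\frac{\epsilon'\Delta\,\wm\theta_1}{20\Lambda2^b}.
\]
Except with probability $\delta/10$, all edge weights are at least $\Delta$, and the weights of an edge in two graphs containing it differ by at least $\Delta$. By Chernoff and Hoeffding bounds, $n_2=O(N\xi^{-2}\log n)$ cascades estimate every entry of every $M^j$ within $\xi$, except with probability $\delta/10$. Since $\xi\ge\epsilon n^{-O(1)}$, the sample size and running time are as claimed.

\emph{Step 4: the true weights are accepted.}
Take a fixed witness for $k$, and a grid point within $\xi$ of $(p_k(e),p_k(f))$ in each coordinate. By (P1), the vector in \eqref{eq:x} solves \eqref{eq:lp}.

\emph{Step 5: nothing else is accepted.}
Let $x$ solve \eqref{eq:lp} for any extracted probe. For the exact matrices, $x^\top M^0\ge1/2$, and both residuals have norm at most $5\Lambda\xi$.

There are at most $K2^{(D+1)a}$ sets $S$. Those that are not big cover fewer than $K^22^{(D+2)a}\le2^b$ columns. Choose a column $\beta_0$ that they do not cover. Some $r$ has $x^\top M^0_r(\cdot,\beta_0)\ge1/2$, and hence some $\alpha$ has $M^0_r(\alpha,\beta_0)\ge1/(2\Lambda)$. By \eqref{eq:cheap}, $\beta_0$ lies in a set $S$ belonging to $r$ and $\alpha$. This set must be big. Take $y$ from \eqref{eq:y}. Since $M^0_r$ has rank one on $S$,
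\[
x^\top M^0_ry=\frac{\bigl(x^\top M^0_r(\cdot,\beta_0)\bigr)\bigl(M^0_r(\alpha,\cdot)\,y\bigr)}{M^0_r(\alpha,\beta_0)}\ge\frac{\theta_1}2 .
\]
By (P1) and \eqref{eq:y},
\begin{align*}
x^\top(M^1-\lambda M^0)y&=w_r\,(p_r(e)-\lambda)\,x^\top M^0_ry,\\
x^\top(M^2-\mu M^1)y&=w_r\,p_r(e)\,(p_r(f)-\mu)\,x^\top M^0_ry.
\end{align*}
The left sides have absolute value at most $5\Lambda\xi2^b$. Thus $|p_r(e)-\lambda|$ and $p_r(e)|p_r(f)-\mu|$ are both at most $\epsilon'\Delta/2$. As $\lambda,\mu\ge\Delta$, we conclude that $e,f\in E_r$, and that both tokens are within $\epsilon'$ of the weights of this \emph{same} graph.

\emph{Step 6: alignment and priors.}
Since $\Delta\ge5\epsilon'$, each token belongs to exactly one graph, and two tokens on the same edge are linked exactly when they belong to the same graph. By Steps 4 and 5, the classes of tokens are the $K$ graphs, with weights correct within $\epsilon'$.

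Coupling the edge states shows that $\tilde M^0_k$ is within $N^2\epsilon'$ of $M^0_k$ in each entry. Comparing $\hat w$ with $w$ in the final minimization, we see that the entries of $\sum_r(\hat w_r-w_r)M^0_r$ have absolute value at most $2(\xi+N^2\epsilon')\le4N^2\epsilon'$. Multiplying by the vector in \eqref{eq:x} gives $|\hat w_k-w_k|\le2\Lambda N^2\epsilon'\le\epsilon$.
\end{proof}

\subsection{Probes from Full Records}
We now prove Theorem \ref{thm:main}. Take $D=0$, so that $a+b=\ell$, and take $m_0=221\ell$. Fix an ordering of all pairs.

\paragraph{The extraction rule.}
Given a full record, go through all choices of
\begin{itemize}
\item a node $z$, infected at some time $t$, and a horizon $h\in\{t,t+1\}$;
\item distinct nodes $z',z''$ not infected by time $t+1$;
\item a pair $f\in\{(z,z''),(z',z'')\}$. We put $e=(z,z')$.
\end{itemize}
Let $Q$ consist of the following pairs, with $e$ and $f$ removed:
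\begin{itemize}
\item all pairs tested in steps $0,\dots,h-1$;
\item all pairs tested in step $t$ with target $z'$ or $z''$;
\item the first $\ell$ infections of step $h$ with target outside $\{z',z''\}$, or all of them if there are fewer.
\end{itemize}
Discard the choice if $Q$ has more than $55\ell$ infections. Otherwise, go through all disjoint sets $A,B$ of infections in $Q$, of sizes $a$ and $b$, such that every node infected at a time in $\{1,\dots,h\}$ is the target of an infection outside $A\cup B$.

For each such choice, output a probe with the source of the record and the following events. In $F^0_{\alpha\beta}$, the pairs of $A$ and $B$ have states $\alpha$ and $\beta$, and the rest of $Q$ has its recorded states. In $F^1_{\alpha\beta}$, in addition, $e$ is open. In $F^2_{\alpha\beta}$, both $e$ and $f$ are open. This gives at most $4N^33^{55\ell}=n^{O(1)}$ probes.

These events are observable. Indeed, by induction on time, on $F^0_{\alpha\beta}$ every node other than $z',z''$ has its recorded status through time $h$. The nodes $z',z''$ are uninfected through time $t$, and in step $t$ they can be infected only through $e$ or $f$. Hence $e$ and all pairs of $Q$ are tested, and $f$ is tested whenever $e$ is open.

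Each event prescribes the states of a fixed set of pairs, so its probability is a product. This gives (P1) and (P3), and it shows that every $M^0_r$ has rank at most one. So (P2) and both rank conditions of Definition \ref{def:probe} hold, whatever the graphs are.

It remains to find witnesses. An edge whose ends are infected at the same time is never tested, so it is of no use to us. We avoid such edges by steering the cascade through a bipartite subgraph.

\begin{lemma}\label{lem:cut}
Let $G$ be connected, with minimum degree at least three and at least six nodes. Let $G'$ be the spanning subgraph formed by a maximum cut, and let $m'(X)$ count the edges of $G'$ that meet a node set $X$. Then $G'$ is connected, $\deg_{G'}(v)\ge\deg_G(v)/2$ for all $v$, and
\[
|X|\le m'(X)\le18\bigl(m'(X)-|X|\bigr)\qquad\text{for all }X.
\]
\end{lemma}
\begin{proof}
No set is left by more uncut edges than cut edges, since switching the sides of all its nodes would enlarge the cut. Applying this to components of $G'$ and to single nodes proves the first two claims. In particular, all degrees in $G'$ are at least two.

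Suppose that $v_1,\dots,v_6$ is a path in $G'$ whose nodes have degree two in $G'$. Each $v_i$ has an uncut edge, which goes to its own side of the cut. Only two cut edges leave $\{v_i,v_{i+1},v_{i+2}\}$, so $v_iv_{i+2}$ must be an edge of $G$, for $i=1,\dots,4$. But then at least four uncut edges and only two cut edges leave $\{v_3,v_4\}$. So no such path exists.

Let $j=m'(X)-|X|$, and let $\partial$ count the edges of $G'$ leaving $X$. Then
\[
2j=\partial+\sum_{v\in X}(\deg_{G'}(v)-2)\ge0.
\]
Let $X_3\subseteq X$ consist of the nodes of degree at least three in $G'$. The identity gives $|X_3|\le2j$ and $\partial+\sum_{v\in X_3}\deg_{G'}(v)\le6j$. The set $X\setminus X_3$ induces in $G'$ a union of paths with at most five nodes each, since a cycle would be all of $G'$. Two edges of $G'$ leave each path, and each of them ends in $X_3$ or outside $X$. So there are at most $3j$ paths. Hence $|X|\le17j$ and $m'(X)\le18j$.
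\end{proof}

\begin{lemma}\label{lem:witness}
Let $G=G_k$ be connected with minimum degree at least three, and let $N>N_0(K)$. Then any two adjacent edges of $G$ are the pairs of a witness for $k$.
\end{lemma}
\begin{proof}
Let $Z$ be the set of their three endpoints. For any $z\in Z$, the other two nodes can be named $z',z''$ so that the two edges are $e$ and $f$ as in the rule.

\emph{Case 1: some $z\in Z$ has degree at least $\ell+2$.}
Take $z$ as the source and $t=h=0$. Close the edges from $z$ to $Z$, and open the first $\ell$ other edges at $z$. This determines $Q$, and the $\ell$ open edges serve as $A\cup B$. All the required certificates have size at most $\ell+2$.

\emph{Case 2: all nodes of $Z$ have degree at most $\ell+1$.}
Take $G'$ from Lemma \ref{lem:cut}. Every node has a path in $G'$ that meets $Z$ only at its end. So we can choose $z\in Z$ whose component $H$ in $G'-\{z',z''\}$ has at least $N/3$ nodes. Distances below are in $H$. Let $\Nb(s,h)$ be the ball of radius $h$ about $s$, let $m(X)$ count the edges of $H$ that meet $X$, and put
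\[
J(s,h)=m(\Nb(s,h))-|\Nb(s,h)|+1 .
\]
For sets $X$ in $H$ we have $m'(X)\le m(X)+2\ell+2$. Lemma \ref{lem:cut} therefore gives
\begin{equation}\label{eq:small}
J(s,h)<\ell\quad\Longrightarrow\quad|\Nb(s,h)|\le m'(\Nb(s,h))\le54\ell .
\end{equation}

Call $s$ \emph{rich} if $J(s,t)\ge\ell$ or $J(s,t+1)\ge\ell$, where $t=\operatorname{dist}(s,z)$. Suppose that no node is rich. Then every ball $\Nb(s,\operatorname{dist}(s,z)+1)$ has at most $R=54\ell$ nodes. Such a ball contains a shortest path from $s$ to $z$, so all distances to $z$ are less than $R$. Moreover, the balls of this form with $s\in\Nb(z,i)$ cover $\Nb(z,2i+1)$. By induction, $|\Nb(z,2^i-1)|\le R^i$. Thus $N/3\le|H|\le R^{\lceil\log R\rceil}$, contrary to $N>N_0(K)$.

Choose a rich $s$ with the smallest $t$. Put $h=t$ if $J(s,t)\ge\ell$, and $h=t+1$ otherwise. Let $X=\Nb(s,h-1)$, which is empty if $h=0$. If $h=t+1$, then \eqref{eq:small} applies to $X$. If $h=t\ge1$, let $s'$ be a neighbor of $s$ closer to $z$. Then $X\subseteq\Nb(s',t)$, and \eqref{eq:small} applies to this ball because $s'$ is not rich. In all cases $m'(X)\le54\ell$. By the degree bound in Lemma \ref{lem:cut}, at most $4m'(X)\le216\ell$ edges of $G$ meet $X$.

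Take $s$ as the source, and prescribe the following states.
\begin{itemize}
\item Open the edges of $H$ that meet $X$.
\item Close all other edges of $G$ that meet $X\cup\{z',z''\}$.
\item Open the first $\ell$ edges of $G$ from $\Nb(s,h)\setminus X$ to nodes outside $\Nb(s,h)\cup\{z',z''\}$, or all of them if there are fewer.
\end{itemize}
This assigns at most $216\ell+(2\ell+2)+\ell\le m_0$ edges. In any cascade on $G$ with these states, infection times up to $h$ are distances from $s$ in $H$. In particular, $z$ is infected at time $t$, while $z'$ and $z''$ are never infected. The set $Q$ and its states are determined, and $Q$ has at most $55\ell$ infections.

Since $H$ is bipartite, each of its edges joins nodes at consecutive distances from $s$. So all $m(X)$ edges of $H$ that meet $X$ are infections before step $h$. After we reserve one for each node of $\Nb(s,h)\setminus\{s\}$, there remain $m(X)-|\Nb(s,h)|+1$. Step $h$ adds at least $\min\{\ell,\,m(\Nb(s,h))-m(X)\}$ infections to $Q$. Because $J(s,h)\ge\ell$, at least $\ell$ infections are available for $A\cup B$.

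The assignment above certifies the extraction of the resulting probe. All edges of $G$ in $Q$ are assigned edges, so each $F^0_{\alpha\beta}$ also has a certificate of size at most $m_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:witness} and connectivity, the rule covers every $k$, so Proposition \ref{prop} applies.

For directed graphs of out-degree at least $\ell+2$, Case 1 gives a witness for any two edges with the same tail, and for any directed path on three distinct nodes. Every edge $(z,z')$ extends to such a path, so it links the out-edges of $z$ to those of $z'$. By weak connectivity, the rule again covers every $k$.
\end{proof}

\section{Extensions}

\subsection{Extension to Infection Times}
A time record does not show redundant infections. We instead switch the leaves of a tree on and off. These bits can be dependent under other graphs, which is why Definition \ref{def:probe} allows $D>0$ and ranks above one.

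\begin{lemma}\label{lem:tree}
Let $G$ be connected and $L$-branching with maximum degree at most $d$, let $N$ be large, and let $v$ be a node. Then $G-v$ contains a rooted tree with at most $T=O(\log N)$ nodes and with $\Omega(\log N)$ leaves. The tree has a unique deepest node, and this is its only node adjacent to $v$. The constants depend only on $d$ and $L$.
\end{lemma}
\begin{proof}
Let $T_0=\lceil(d+1)L\log N\rceil$ and $T=4T_0+4$. Take a set $X$ from Condition \ref{cond:branch}. Greedily choose at least $(\log N)/(L(d^2+1))$ of its nodes of degree at least three, at pairwise distance at least three. Their stars are disjoint, so they extend to a spanning tree on $X$ and its neighbors. A tree has at least as many leaves as nodes of degree at least three. Hence every node lies in a tree with at most $T_0$ nodes and $\Omega(\log N)$ leaves.

Suppose that some node is at distance $2T_0+2$ from $v$. Take such a tree through it, and root the tree at a node $s$ closest to $v$. Then $\operatorname{dist}(s,v)\ge T_0+3$. Attach a shortest path from $s$ to $v$, without $v$. This tree has the required properties.

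Otherwise, a breadth-first tree from $v$ has depth less than $2T_0+2$, and so has at least $N/(2T_0+2)$ leaves. Some path from $v$ to a leaf therefore contains at least $\log_d(N/(2T_0+2))$ nodes with two or more children. Attach one child off the path to each such node at distance at least three from $v$. Remove $v$, and root the result at the far end of the path.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:times}]
Take $D=d^2$ and $m_0=dT$. Given a time record, the rule goes through all choices of
\begin{itemize}
\item a time $t$ at which exactly one node $z$ is infected, and by which at most $T$ nodes are infected;
\item distinct nodes $z',z''$ not infected by time $t$, giving $e=(z,z')$ and $f=(z',z'')$;
\item disjoint sets $A,B$, of sizes $a$ and $b$, of nodes infected at times $1,\dots,t-1$.
\end{itemize}
There are at most $TN^23^T=n^{O(1)}$ choices. The vectors $\alpha,\beta$ give a bit to each node of $A\cup B$. Let $\tau(v)=\infty$ if $v$ has bit $0$ or is not infected by time $t$ in the record. Otherwise let $\tau(v)$ be its recorded time.

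The event $F^0_{\alpha\beta}$ says that the cascade follows $\tau$ through time $t$, and that no node other than $z'$ is infected at time $t+1$. In $F^1_{\alpha\beta}$, the node $z'$ is infected at time $t+1$. In $F^2_{\alpha\beta}$, in addition, $z''$ is infected at time $t+2$.

Property (P1) holds because only $z$, and then only $z'$, can transmit in these last two steps. For (P3), take any configuration in $F^0_{\alpha\beta}$ and fix the at most $dT$ edges that meet nodes with $\tau\le t$.

For (P2), observe that $M^0_r(\alpha,\beta)$ is a product with one factor for each node $v\ne s$. If $\tau(v)\le t$, the factor is
\[
\prod_{u:\,\tau(u)\le\tau(v)-2}(1-p_r(uv))\;\Bigl(1-\prod_{u:\,\tau(u)=\tau(v)-1}(1-p_r(uv))\Bigr).
\]
Otherwise it is $\prod_{u:\,\tau(u)\le t}(1-p_r(uv))$, with $u=z$ omitted when $v=z'$. Each factor depends only on the bits of $v$ and of its neighbors in $G_r$.

Say that two nodes \emph{conflict in $G_r$} if they are at distance one or two in $G_r$. Each node has at most $D$ conflicts. Let $B_r\subseteq B$ be the nodes in conflict with $A$, and let $A_r\subseteq A$ be those in conflict with $B$. Once the at most $Da$ bits of $B_r$ are fixed, no factor depends on both $\alpha$ and the rest of $\beta$. This proves (P2). Exchanging the roles of $A$ and $B$ gives
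\[
\operatorname{rank}M^0_r\le2^{|A_r|}.
\]

Now fix $k$ and a node $z'$. Take the tree of Lemma \ref{lem:tree} in $G_k-z'$, with deepest node $z$. If $c$ is small enough, $2\le K\le N^c$ ensures that $N$ is large and that the tree has at least $a+b+4Db$ leaves other than its root and $z$. Let $B$ be any $b$ of them. Discard the at most $Db$ others that conflict with $B$ in $G_k$.

Draw $A$ from the remaining leaves, uniformly and without replacement. For each $r$, each draw conflicts with $B$ in $G_r$ with conditional probability at most $1/3$. Therefore
\[
\mathbb E\sum_{r\ne k}2^{|A_r|}\le K(4/3)^a<2^a .
\]
Since $A_k=\emptyset$, some choice of $A$ meets both rank conditions.

Start at the root, open the tree, and close all other edges that meet it. This certifies extraction. Doing the same after deleting the leaves with bit $0$ certifies $F^0_{\alpha\beta}$. We thus have a witness linking $zz'$ to each other edge $z'z''$ of $G_k$. As $z'$ was arbitrary and $G_k$ is connected, the rule covers $k$. Apply Proposition \ref{prop}.
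\end{proof}

\subsection{Extension to Directed Graphs}
A directed graph may have no useful branching, as a directed cycle shows. For fixed $K$ we use a second source of information, which extends the line structure of \cite{HBGC} to any number of components. A node in the middle of a path is the end of some observed segments and the source of others. Its two roles give reciprocal factors in a low-rank matrix, and this relation makes the factorization unique. Every large tree has a long path or many leaves, so one of the two structures is always present. Appendix \ref{app:directed} gives the proof of Theorem \ref{thm:directed}.

\section{Conclusion}
With smoothed weights, minimum degree three is enough to separate polynomially many graphs from unlabeled cascades in polynomial time. For bounded degrees, Condition \ref{cond:branch} marks exactly when this is possible, and infection times are enough.

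Our exponents are large and depend on $\phi$. For $K=2$, the sample complexity in \cite{HBGC} is much smaller, and it is open whether a nearly linear dependence on $N$ can be combined with a polynomial dependence on $K$. We have also not settled time records with unbounded degrees, or general directed mixtures whose edge sets differ.

\appendix

\section{Lower Bounds}\label{app:lower}
We prove Theorem \ref{thm:lower}. All weights below are at most $1/(12d)$. A cascade with more than $T\ge1$ nodes contains an open tree with $T$ edges rooted at the source. Listing the children of each node in breadth-first order shows that there are at most $\binom{d(T+1)}{T}\le(6d)^T$ such trees. Hence
\begin{equation}\label{eq:tail}
\Pr(\text{more than }T\text{ nodes are infected})\le2^{-T}.
\end{equation}
So two mixtures that agree on all records with at most $T$ nodes are within $2^{-T}$ in total variation.

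\subsection{We need smoothing}
We match moments, as in the lower bounds of \cite{RSS,GJMRS}. For $\vartheta\in\{\pi/3,2\pi/3\}$, give every edge of graph $k$ the weight
\[
\frac{2+x_k}{36d},\qquad x_k=\cos\frac{2\pi k+\vartheta}{K}.
\]
The $x_k$ are the $K$ distinct points where the Chebyshev polynomial of degree $K$ equals $\cos\vartheta=\pm1/2$. Its derivative is at most $K^2$ in absolute value on $[-1,1]$, and its critical values are $\pm1$. So all $2K$ points are at least $1/K^2$ apart. The two mixtures are therefore separated as claimed, and a learner must distinguish them.

Expanding in complex exponentials shows that $\sum_kx_k^j$ does not depend on $\vartheta$ for $j<K$. Let $T=\lfloor(K-1)/d\rfloor$. A record with at most $T$ nodes tests fewer than $K$ edges, so its probability in one graph is a polynomial of degree less than $K$ in the common weight. The two mixtures agree on all such records. By \eqref{eq:tail}, distinguishing them with probability $3/4$ takes at least $2^T/2$ cascades. \qed

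\subsection{We need branching}
Let $v$ be a node at which Condition \ref{cond:branch} fails, and let $e$ be an edge at $v$. Put $T=\lfloor L\log N\rfloor-1$ and $j=\lceil(\log N)/L\rceil$. We first count the records with at most $T$ nodes that test $e$.

The infected nodes of such a record, together with $v$, form a connected set $X$ of at most $T+1$ nodes. Fewer than $j$ of them have degree at least three. Explore $X$ from $v$, starting a run along each edge at $v$ and at each discovered node of degree at least three. A run continues through new nodes of $X$ of degree two. The numbers of nodes found in these at most $dj$ runs determine $X$. So there are at most $\binom{T+dj}{dj}$ possible sets.

The graph $G[X]$ has at most $|X|+dj/2$ edges, and at least $|X|-2$ of them are infections. Given $X$, the record is thus determined by its source and by a set of at most $2dj$ edges of $G[X]$. For large $L$ and then large $N$, the number of records is at most
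\[
\binom{T+dj}{dj}(T+1)\sum_{i\le2dj}\binom{T+1+dj}{i}=N^{O(d(\log L)/L)}.
\]
Choose $L>C+1$ so large that this is less than $K$.

Condition on all weights except $q=(p_k(e))_k$, which is uniform on $[0,R]^K$ with $R=1/(12d)$. The probability of each counted record is affine in $q$. So there is a direction $u$ with $\|u\|_\infty=1$, not depending on $q$, along which all these probabilities are constant. Records that do not test $e$ have probabilities independent of $q$.

Let $q'=q+3\epsilon u$, and suppose that a learner using $N^C$ cascades succeeds with probability $3/4$. The laws of $q$ and $q'$ are within $3\epsilon K/R$ in total variation. So with probability at least $3/4-3\epsilon K/R$, the point $q'$ is in the cube and the learner succeeds on it. When $q'$ is in the cube, \eqref{eq:tail} lets us couple the two samples to agree except with probability $N^C2^{-T}$.

Except with probability $8\epsilon K^2/R$, the coordinates of $q$ are more than $8\epsilon$ apart. In that case some coordinate of $q'$ is at least $3\epsilon$ from every coordinate of $q$, so no output is correct for both. Consequently
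\[
\tfrac12\le11\epsilon K^2/R+N^C2^{-T}=0.132+o(1),
\]
a contradiction. \qed

\section{Directed Graphs}\label{app:directed}

\subsection{Structures}
An \emph{out-tree} is a tree directed away from its root. Let $U$ be an out-tree, and let $\theta=(w,p)$ consist of $K$ positive priors and $K$ positive weightings of $U$. For each subtree $X$ of $U$, with any root, define
\[
p_k(X)=\prod_{e\in X}p_k(e),\qquad\Phi_\theta(X)=\sum_kw_k\,p_k(X).
\]

\begin{lemma}\label{lem:ident}
For each out-tree $U$ with $5K^3$ nodes there is a nonzero polynomial $R_U$ in the weights with the following property. If $R_U(p)\ne0$ and $\Phi_{\theta'}=\Phi_\theta$, then $\theta'$ equals $\theta$ up to relabeling.
\end{lemma}
\begin{proof}
Put $q=K^2+K$. Since $5K^3\ge3Kq$, the tree has at least $3K$ leaves or a path $v_0,\dots,v_q$ from its root. We will assume that finitely many minors are nonzero. None vanishes identically, and $R_U$ is their product with denominators cleared. Primes denote quantities for $\theta'$.

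\emph{Many leaves.}
Choose three groups of $K$ leaf edges, and let $U^\circ$ be $U$ without these leaves. Assume that the $K\times K$ matrix of weights of each group is invertible. Adding at most one edge from each group to $U^\circ$ gives the tensor
\[
\sum_kw_k\,p_k(U^\circ)\,p_k(e_1)\,p_k(e_2)\,p_k(e_3),
\]
where an absent edge has weight $1$. By Kruskal's theorem \cite{Kr}, a sum of $K\ge2$ rank-one three-way tensors with linearly independent factors in each mode has no other decomposition into $K$ terms, up to order and scaling. The entries equal to $1$ fix the scaling. So after relabeling, $p'=p$ on the chosen edges. The values of $\Phi$ on the single edges of one group then give $w'=w$.

If $K$ chosen edges can each be attached to a subtree $X$ of $U^\circ$, we get $K$ linear equations for $(p_k(X))_k$. Assuming that any $K$ chosen edges have an invertible matrix of weights, it follows that $p'_k(X)=p_k(X)$. Now delete an edge $e$ from $U^\circ$. One of the two resulting parts, say $X$, has at least $K$ chosen edges attached. Applying the previous conclusion to $X$ and to $X+e$ gives $p'_k(e)=p_k(e)$.

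\emph{A long path.}
Define $g_j,h_j\in\mathbb R^K$ by $g_{j,k}=p_k(v_0\cdots v_j)$ and $h_{j,k}=w_k/g_{j,k}$. Then
\[
\Phi_\theta(v_i\cdots v_j)=\langle h_i,g_j\rangle\qquad(i\le j).
\]
The coordinates of $g_1,\dots,g_q$ are algebraically independent functions of the weights. We may therefore assume that $h_0,\dots,h_{K-1}$ and $g_{q-K+1},\dots,g_q$ are bases. Neither condition depends on $w$. The matrix of their inner products is invertible, so the corresponding primed vectors are bases too.

Define an invertible matrix $S$ by $S^\top h'_i=h_i$ for $i<K$. Pairing with the first basis gives $g'_j=Sg_j$ for $j\ge K$. Pairing with the second then gives $h'_i=S^{-\top}h_i$ for $i\le q-K+1$. Both hold at the $K^2-K+2$ indices $K\le j\le q-K+1$. At each of these, and for each $l$,
\[
w'_l=g'_{j,l}\,h'_{j,l}=\sum_{k,r}S_{lk}\,(S^{-\top})_{lr}\,w_r\,\frac{g_{j,k}}{g_{j,r}} .
\]
The $K^2-K+1$ functions $1$ and $z_k/z_r$, $k\ne r$, of $z\in\mathbb R_{>0}^K$ are linearly independent. So we may assume that their vectors of values at these points $g_j$ are independent. It follows that $S_{lk}(S^{-\top})_{lr}=0$ whenever $k\ne r$.

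Every row of $S^{-\top}$ is nonzero, so every row of $S$ has exactly one nonzero entry. After relabeling, $S$ is diagonal, and the display gives $w'=w$. The relation $h'_i=S^{-1}h_i$ now gives $g'_i=Sg_i$ for $i<K$ as well. Since $g_0$ and $g'_0$ are both the all-ones vector, $S$ is the identity. Thus $p'=p$ on the path.

Finally, let $Y$ be any path in $U$ that branches off this one at $v_m$. If $m\le q-K+1$, consider the subtrees $Y\cup v_m\cdots v_j$ for the last $K$ indices $j$. Otherwise, consider $Y\cup v_i\cdots v_m$ for $i<K$. Either family gives an invertible linear system for $(p_k(Y))_k$. So $p'_k(Y)=p_k(Y)$, and taking ratios gives all remaining weights.
\end{proof}

\subsection{Proof of Theorem \ref{thm:directed}}
Constants in this subsection depend on $K$ and $\phi$.

\emph{Stability.}
We use two standard facts. A positive semialgebraic function on $(0,1)$ is at least $t^{C}$ for some $C$ and all small $t$ \cite[Section 2.6]{BCR}. For a fixed nonzero polynomial $R$, the set $\{|R|<t\}$ has volume $O(t^c)$ in the unit cube, for some $c>0$ \cite{CW}.

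Let $\Theta_t$ be the set of parameters on $U$ with all entries in $[t,1]$. Consider pairs $\theta,\theta'\in\Theta_t$ with $|R_U(p)|\ge t$ that are at distance at least $t$ under every relabeling. Let $\zeta(t)$ be the minimum of $\|\Phi_\theta-\Phi_{\theta'}\|_\infty$ over these pairs, or $1$ if there are none. It is positive by Lemma \ref{lem:ident} and compactness, and semialgebraic by the Tarski--Seidenberg theorem. There are finitely many shapes $U$, so $\zeta(t)\ge t^{O(1)}$ uniformly for small $t$.

Suppose that the true parameters satisfy $\theta\in\Theta_t$ and $|R_U(p)|\ge t$. Given $\Phi_\theta$ within $t^{C'}$, for a large enough constant $C'$, the best fit in a $t^{C'}$-net of $\Theta_t$ is within $t$ of $\theta$ up to relabeling. The dimension is constant, so this search takes time $t^{-O(1)}$.

\emph{Learning each edge.}
Take $t=(\epsilon/n)^{C''}$ with $C''$ large. Except with probability $\delta/10$, all weights are at least $t$. Polynomially many cascades then reveal every edge as a first-step infection, except with probability $\delta/10$. So we may assume that $G$ is known.

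For an edge $e$, Condition \ref{cond:large} gives a shortest path that starts at a large node and ends with $e$. Restart it at the last large node $s$ before the head of $e$. It then has at most $5K^3$ nodes. Extend it to a tree $U_e$ of shortest paths from $s$ with exactly $5K^3$ nodes. This can be done in polynomial time, by a rule that depends only on $G$.

Every subtree $X$ of $U_e$ consists of shortest paths from its own root. For a cascade from that root, all edges of $X$ are therefore infections if and only if they are all open. So $\Phi_\theta(X)$ can be estimated by counting. For large $C''$, all trees satisfy $|R_{U_e}(p)|\ge t$, except with probability $\delta/10$. We thus learn, for each $e$, the $K$ pairs $(w_k,p_k(e))$ within $t$, in an unknown order.

\emph{Mixture consistency.}
We align these orders with the two-edge statistics of \cite{HBGC}. For edges $e,f$ adjacent in $\Gamma(G)$, we can estimate $\sum_kc_kp_k(f)$ from cascades that start at the tail of $e$, where
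\[
c_k=\begin{cases}
w_k\,p_k(e)&\text{if $e$ and $f$ have the same tail},\\
w_k\,p_k(e)\,(1-p_k(u,z))&\text{if $e=(u,v)$ and $f=(v,z)$}.
\end{cases}
\]
Let $\pi$ be a permutation that moves some index $r$. The difference $\sum_kc_k\bigl(p_k(f)-p_{\pi(k)}(f)\bigr)$ is affine in each of at most $3K$ weights. It equals $w_r$ when $p_r(e)=p_r(f)=1$ and the other weights are $0$. By Lemma \ref{lem:anti} and a union bound, all such differences have absolute value at least $n^{-O(1)}$, except with probability $\delta/10$.

For large $C''$, the permutation that best fits the estimate is therefore the correct one. We first align all edges with the same tail. This makes the $c_k$ of the second case available, and we then align consecutive edges. Since $\Gamma(G)$ is connected, this labels all edges consistently. All the counts used are accurate enough with $(n/\epsilon)^{O(1)}$ cascades, except with probability $\delta/10$.

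\emph{Strongly connected graphs.}
If $G$ is strongly connected and $N\ge5K^3$, every node is large, so Condition \ref{cond:large} holds. For an edge $(u,v)$, either $v$ has an out-neighbor other than $u$, or $(v,u)$ is an edge and $u$ has an out-neighbor other than $v$. In both cases, the out-edges of $u$ and those of $v$ lie in the same component of $\Gamma(G)$. Hence $\Gamma(G)$ is connected. This proves part 1.

\emph{Necessity.}
A tested edge $(v,z)$ either leaves the source or follows an infection $(u,v)$ with $u\ne z$. So the edges of $G$ tested in a cascade all lie in one component of $\Gamma(G)$. With equal priors, exchanging two labels on a single component leaves the probability of every record unchanged. If there is a second component, this exchange almost surely gives a different mixture, because all weights are distinct. This proves part 2. \qed

\end{document}
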